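# A short proof of total convexity for powers of the norm in uniformly convex Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the theorem of Butnariu, Iusem and Resmerita that $f(x)=\|x\|^r$ is totally convex whenever $r>1$ and the underlying Banach space is uniformly convex. The triangle inequality bounds the Bregman distance from below by a second difference of the real function $|s|^r$, and one chord of a sphere bounds the step of that difference from below. The argument needs no duality mapping, integration, sequences or separation of cases, and its conclusion is uniform on bounded sets. In dimension at least two, a separate argument using Nordlander's inequality recovers the original quantitative estimate with an explicit constant.

**Keywords:** Uniformly convex Banach space, Totally convex function, Bregman distance, Modulus of convexity.

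## 1 Introduction

Let $X\neq\{0\}$ be a real Banach space, and let $\partial f$ denote the subdifferential of a continuous convex function $f:X\to\mathbb R$. As in [4], the *Bregman distance* of $f$ is

$$D_f(x,z)=f(x)-f(z)-\inf\{\langle\zeta,x-z\rangle:\zeta\in\partial f(z)\},\tag{1}$$

and the *modulus of convexity* of $f$ is

$$\nu_f(z,t)=\inf\{D_f(x,z):\|x-z\|=t\}.\tag{2}$$

One calls $f$ *totally convex* if $\nu_f(z,t)>0$ for every $z\in X$ and every $t>0$. This property is used in proving convergence of proximal and projection methods built on Bregman distances (see [3], [5]).

Butnariu, Iusem and Resmerita [4, Theorem 1] proved that $\|\cdot\|^r$ is totally convex for all $r>1$ when $X$ is uniformly convex. They integrate the Xu–Roach inequality [14] along a segment, so their proof rests on that inequality. Sprung [13] found a simpler proof of the Xu–Roach estimates, using convex conjugation and the duality between the moduli of convexity and smoothness. Resmerita [11] showed that, among reflexive spaces, total convexity of these powers characterizes the E-spaces.

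For the theorem itself, the shortest arguments known to us are the following two.

(a) A familiar sequential argument starts from $D_f(x^k,z)\to0$ and identifies $\partial f$ with a duality mapping by Asplund's theorem [1]. It deduces first that $\|x^k\|\to\|z\|$ and then that $\|x^k+z\|\to2\|z\|$. After setting aside $z=0$, it normalizes the vectors and applies uniform convexity.

(b) One can go through Zălinescu's theorem [15] that $\|\cdot\|^r$ is uniformly convex on bounded subsets of a uniformly convex space. Its elementary quantitative proof by Bačák and Kohlenbach [2, Proposition 3.2] argues by contradiction. It shows that the two norms are almost equal and not small, passes to a common radius, and controls the resulting errors.

For squares there are two further arguments, and these are the closest to ours. Grelier and Raja [7, Proposition 2.9] show that the square of a nonnegative, convex, uniformly quasi-convex function is uniformly convex. They use a quadratic inequality and two cases, according to whether the two values of the function are close. Prüß's argument [10] for the normalized duality mapping, as simplified by Sipoş [12, Theorem 3.4], also begins by showing that the two norms are close. It then applies uniform convexity at the larger radius, as we shall do.

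Each of these elementary arguments has a stage which reduces the problem to almost equal norms and then accounts for their difference. Section 2 removes this stage for all $r>1$. It is replaced by the one-line inequality (4), which holds whatever the two norms are, and which we have not seen used for this purpose. The other two steps are standard convexity devices (cf. [15] and [7, Proposition 2.3]), and we prove them in place. We do not even use the classical fact that uniform convexity may be defined with the unit ball instead of the unit sphere. Section 3, which is not needed for the theorem, recovers the quantitative estimate of [4] when $\dim X\ge2$.

## 2 Total convexity of the powers of the norm

From now on $r\in(1,\infty)$ and $f(x)=\|x\|^r$. For $\varepsilon\in[0,2]$ put

$$\delta_X(\varepsilon)=\inf\left\{1-\tfrac12\|u+v\|:\ \|u\|=\|v\|=1,\ \|u-v\|\ge\varepsilon\right\}.$$

This function is nondecreasing, and *uniform convexity* of $X$ means that it is positive on $(0,2]$.

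**Theorem 1.** *Let $X$ be uniformly convex and $r>1$. Then $f(x)=\|x\|^r$ is totally convex. Moreover, $\inf\{\nu_f(z,t):\|z\|\le B\}>0$ for all $B\ge0$ and $t>0$.*

**Proof.** Let $x,z\in X$ and $m=(x+z)/2$. Every $\zeta\in\partial f(z)$ satisfies $\langle\zeta,x-z\rangle=2\langle\zeta,m-z\rangle\le2f(m)-2f(z)$. Hence

$$f(x)-f(z)-\langle\zeta,x-z\rangle\ \ge\ G(x,z):=\|x\|^r+\|z\|^r-2\|m\|^r.\tag{3}$$

With $R=B+t$, it therefore suffices to bound $G$ from below by a positive constant on the pairs with $\|x\|,\|z\|\le R$ and $\|x-z\|\ge t$. Since $G$ is symmetric, we may assume $\|z\|\le\|x\|=:M$.

Put $c=\|m\|$ and $d=M-c$. Then $\|x\|=c+d$ and $\|z\|=\|2m-x\|\ge|2c-M|=|c-d|$, so

$$G(x,z)\ \ge\ \Gamma(c,d):=|c+d|^r+|c-d|^r-2c^r.\tag{4}$$

To estimate $d$, prolong the segment from $x$ to $z$ to a chord of the sphere of radius $M$. That is, by the intermediate value theorem, write $z=(1-\lambda)x+\lambda w$ with $\|w\|=M$ and $0<\lambda\le1$. Since $t\le\lambda\|x-w\|\le2\lambda M$, the unit vectors $x/M$ and $w/M$ are at least $t/R$ apart, and $\lambda M\ge t/2$. Consequently,

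$$c=\left\|(1-\lambda)x+\lambda\,\frac{x+w}{2}\right\|\le M-\lambda M\,\delta_X(t/R)\le M-\eta,\qquad \eta:=\frac t2\,\delta_X(t/R)>0.\tag{5}$$

Thus $(c,d)$ lies in the compact rectangle $[0,R]\times[\eta,R]$. On this rectangle $\Gamma$ is continuous, and it is positive because $s\mapsto|s|^r$ is strictly convex on $\mathbb R$. Its minimum is the required constant. ∎

**Remarks.** (i) Inequality (3) holds for each subgradient. Theorem 1 therefore remains true for the smaller Bregman distance obtained by putting a supremum in (1).

(ii) The last step can be made explicit. If $r\ge2$, then $\Gamma(c,d)\ge2(c^2+d^2)^{r/2}-2c^r\ge2d^r$. If $1<r\le2$, then $|s|^r-\frac12r(r-1)R^{r-2}s^2$ is convex on $[-R,R]$, which contains $c\pm d$, and so $\Gamma(c,d)\ge r(r-1)R^{r-2}d^2$. With $R=\|z\|+t$ and $\eta$ as in (5), this gives

$$\nu_f(z,t)\ge\begin{cases}r(r-1)R^{r-2}\eta^2,&1<r\le2,\\ 2\eta^r,&r\ge2.\end{cases}$$

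(iii) The proof of Theorem 1 uses neither completeness of $X$ nor homogeneity of $f$. It applies unchanged to $\varphi(\|x\|)$ for any even, strictly convex $\varphi:\mathbb R\to\mathbb R$, since such a function is continuous and increases on $[0,\infty)$. The lower bound on $G$ also reproves the theorem of Zălinescu quoted in (b), in its midpoint form.

The uniformity in Theorem 1 yields the sequential consistency property [4, Corollary 1(ii)], which is used in the applications of that paper.

**Corollary 1.** *Let $X$ be uniformly convex and $r>1$. If $\{x^k\}$ is bounded and $D_f(y^k,x^k)\to0$, then $\|y^k-x^k\|\to0$.*

**Proof.** Fix $t>0$. By Theorem 1, $\gamma:=\inf_k\nu_f(x^k,t)>0$. If $\|y^k-x^k\|\ge t$, take the point $y$ of the segment $[x^k,y^k]$ with $\|y-x^k\|=t$. The function $D_f(\cdot,x^k)$ is convex, nonnegative and zero at $x^k$. Hence $D_f(y^k,x^k)\ge D_f(y,x^k)\ge\gamma$, which can happen for only finitely many $k$. ∎

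## 3 Estimating the modulus of convexity

The proof in [4] also produces a lower bound for $\nu_f$ which is linear in $\delta_X$. We show that this bound, too, can be obtained from (3) without assuming the Xu–Roach inequality. The only result quoted is Nordlander's inequality [9]: *if $\dim X\ge2$, then*

$$\delta_X(s)\le1-\sqrt{1-s^2/4}\le s^2/4,\qquad 0\le s\le2.\tag{6}$$

For this finer estimate we do separate the radial and angular parts of $x-z$. That device is classical (cf. [6]), and midpoint inequalities of the following kind are known (cf. [8, Section 1.e] for $r=2$).

**Theorem 2.** *Let $\dim X\ge2$, $r>1$ and $K_r=2^{-r-2}\min\{r(r-1),8\}$. If $x,z\in X$ and $M=\max\{\|x\|,\|z\|\}>0$, then*

$$G(x,z)\ge K_r\,M^r\,\delta_X\!\left(\frac{\|x-z\|}{2M}\right).\tag{7}$$

**Proof.** By symmetry and homogeneity, assume $\|x\|=1$ and $b:=\|z\|\le1$. Put

$$\varepsilon=\|x-z\|\le2,\qquad p=\frac{1+b}{2}\ge\frac12,\qquad c=\frac{\|x+z\|}{2}\le p.$$

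The function $s^r$ lies above its tangent at $p$, and its second derivative is at least $r(r-1)2^{1-r}$ on $[p,1]$. Therefore

$$1+b^r-2p^r\ge r(r-1)2^{-r}(1-p)^2=r(r-1)2^{-r-2}(1-b)^2.$$

Also $p^r-c^r\ge p^{r-1}(p-c)\ge2^{1-r}(p-c)$. Together these give

$$G(x,z)=(1+b^r-2p^r)+2(p^r-c^r)\ge K_r\left[(1-b)^2+2(p-c)\right].\tag{8}$$

If $1-b\ge\varepsilon/4$, then $(1-b)^2\ge\delta_X(\varepsilon/2)$ by (6). Otherwise $b>1/2$, and the unit vector $v=z/b$ satisfies $\|x-v\|\ge\varepsilon-(1-b)\ge\varepsilon/2$. Then

$$2c=\|(1-b)x+b(x+v)\|\le2p-2b\,\delta_X(\varepsilon/2),$$

so $2(p-c)\ge\delta_X(\varepsilon/2)$. In both cases (8) implies (7). ∎

**Corollary 2.** *Let $\dim X\ge2$ and $r>1$. For all $z\in X$ and $t>0$,*

$$\nu_f(z,t)\ \ge\ K_r\left(\frac t2\right)^{r}\delta_X\!\left(\frac{t}{2(\|z\|+t)}\right)\ \ge\ rK_r\left(\frac t2\right)^{r}\int_0^1\tau^{r-1}\,\delta_X\!\left(\frac{\tau t}{2(\|z\|+\tau t)}\right)d\tau .$$

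**Proof.** If $\|x-z\|=t$, then $t/2\le M\le\|z\|+t$, so (3) and (7) give the first inequality. The second holds because $\tau t/(\|z\|+\tau t)$ is nondecreasing in $\tau>0$ and $r\int_0^1\tau^{r-1}d\tau=1$. ∎

The last expression is the bound that concludes the proof of [4, Theorem 1], now with an explicit constant.

**Remark.** Adding (3) to the same inequality with $x$ and $z$ interchanged gives $\langle\xi-\zeta,x-z\rangle\ge2G(x,z)$ for all $\xi\in\partial f(x)$ and $\zeta\in\partial f(z)$. Hence, when $\dim X\ge2$, Theorem 2 also proves the Xu–Roach inequality from which [4] starts.

## References

[1] Asplund, E., Positivity of duality mappings, *Bulletin of the American Mathematical Society*, **73** (1967) 200–203.

[2] Bačák, M. and Kohlenbach, U., On proximal mappings with Young functions in uniformly convex Banach spaces, *Journal of Convex Analysis*, **25** (2018) 1291–1318; arXiv:1709.04700.

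[3] Butnariu, D. and Iusem, A.N., Local moduli of convexity and their application to finding almost common fixed points of measurable families of operators, *Contemporary Mathematics*, **204** (1997) 61–92.

[4] Butnariu, D., Iusem, A.N. and Resmerita, E., Total convexity for powers of the norm in uniformly convex Banach spaces, *Journal of Convex Analysis*, **7** (2000) 319–334.

[5] Butnariu, D., Iusem, A.N. and Zălinescu, C., On uniform convexity, total convexity and convergence of the proximal point and outer Bregman projection algorithms in Banach spaces, *Journal of Convex Analysis*, **10** (2003) 35–61.

[6] Clarkson, J.A., Uniformly convex spaces, *Transactions of the American Mathematical Society*, **40** (1936) 396–414.

[7] Grelier, G. and Raja, M., On uniformly convex functions, arXiv:2102.03086 (2021).

[8] Lindenstrauss, J. and Tzafriri, L., Classical Banach Spaces II: Function Spaces, *Springer Verlag*, Berlin, 1979.

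[9] Nordlander, G., The modulus of convexity in normed linear spaces, *Arkiv för Matematik*, **4** (1960) 15–17.

[10] Prüß, J., A characterization of uniform convexity and applications to accretive operators, *Hiroshima Mathematical Journal*, **11** (1981) 229–234.

[11] Resmerita, E., On total convexity, Bregman projections and stability in Banach spaces, *Journal of Convex Analysis*, **11** (2004) 1–16.

[12] Sipoş, A., Further quantitative moduli around uniform convexity, arXiv:2607.13969 (2026).

[13] Sprung, B., Upper and lower bounds for the Bregman divergence, arXiv:1808.00772 (2018).

[14] Xu, Z.-B. and Roach, G.F., Characteristic inequalities of uniformly convex and uniformly smooth Banach spaces, *Journal of Mathematical Analysis and Applications*, **157** (1991) 189–210.

[15] Zălinescu, C., On uniformly convex functions, *Journal of Mathematical Analysis and Applications*, **95** (1983) 344–374.
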